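# Query Lower Bounds for Projection Robust Unbalanced Optimal Transport with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection robust unbalanced optimal transport (PRUOT) is meant to withstand both outliers and high dimension. We show that algorithms which find the subspace by evaluating the PRUOT objective cannot do both efficiently. Fix the projection dimension and the marginal penalty, and consider the fragmented hypercube benchmark in $\mathbb R^d$ under an unknown rotation. If a small fraction $\rho$ of the mass consists of arbitrary, possibly unbounded outliers, then recovering the subspace takes $\exp(\Theta(\sqrt\rho\,d))$ evaluations in the worst case, up to a factor $d\log d$. Exact derivatives do not help. The lower bound follows from a construction in which outliers add, exactly, any positive continuous function below the sharp size limit to the objective. A second example has polynomially many points, all of norm $O(\sqrt d)$. For small $\rho\ge C\log^4 d/d$, it forces $\exp(\Omega(\rho d/\log d))$ evaluations of the value and gradient at any fixed inverse-polynomial precision. The bounds do not apply to algorithms that inspect the data directly.

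## 1 Introduction

Optimal transport (OT) is a standard way to compare distributions, but it is sensitive to outliers and needs exponentially many samples in high dimension. Unbalanced optimal transport (UOT) addresses the first problem by penalizing the marginals instead of fixing them (Liero et al., 2018; Fatras et al., 2021). The projection robust Wasserstein distance addresses the second by maximizing over low-dimensional projections (Paty and Cuturi, 2019; Niles-Weed and Rigollet, 2019).

Anonymous (n.d.) combined these ideas in the PRUOT model. That paper adapts Riemannian gradient ascent with Sinkhorn (RGAS; Lin et al., 2020) and Riemannian block coordinate descent (Huang et al., 2021), and gives an iteration bound for RGAS to reach a stationary point. Its experiments recover the correct subspace on the fragmented hypercube, a benchmark without outliers. Outliers change the PRUOT objective by an amount that does not depend on the dimension. It is therefore natural to ask whether stationarity can be improved to recovery, with a similar tolerance to outliers. We answer this in the negative for all methods that see the data only through the objective and its derivatives.

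Several related lower bounds are known. Niles-Weed and Rigollet (2019) gave a statistical query bound for a specially designed spiked transport model. Diakonikolas et al. (2017) used outliers to hide a direction, for a signal that shrinks with the contamination level. Wang et al. (2024) proved worst-case NP-hardness for kernel max-sliced distances. Our signal is fixed, has constant size, and is easy to find without outliers. Singer and Vondrák (2015) and Risteski and Li (2016) obtained query bounds by letting an erroneous oracle flatten an objective. We borrow this flattening idea. The main difficulty is to make the flattened function the true objective of a pair of distributions.

For this we use the Venetian blind method behind the covering theorem of Davies (1952) and the prescribed projection theorem of Falconer (1986); see also Chang et al. (2023). Those theorems control the shadows of a set in almost every direction. We need to control projected mass in every direction. For the Bayes error on coordinate subspaces, a related realization theorem is due to Cover and Van Campenhout (1977).

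Our contributions are the following.

- We show that a fraction $\rho$ of unbounded outliers can add any continuous function of the subspace with values in $(0,2\tau\rho)$ to the objective of the remaining data. Here $\tau$ is the marginal penalty. The limit $2\tau\rho$ is sharp.
- We determine the query complexity of the contaminated fragmented hypercube up to constants in the exponent and a factor $d\log d$, for fixed projection dimension, fixed $\tau$ and small $\rho$. It is polynomial exactly when $\rho=O(\log^2d/d^2)$.
- For small $\rho\ge C\log^4d/d$, we give a bounded data set of polynomial size on which all but an $\exp(-\Omega(\rho d/\log d))$ fraction of subspaces are stationary, to any fixed inverse-polynomial tolerance, and have negligible value.

Section 2 reviews PRUOT. Section 3 introduces outliers and describes their effect on the objective. Section 4 states the query bounds, and Section 5 concludes. The proofs are in Section 6.

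## 2 Projection Robust UOT

In this section we fix notation and recall the facts about UOT that we use.

### 2.1 The Model

Let $1\le k<d$ and $\tau>0$. Let $\mathcal M=\{U\in\mathbb R^{d\times k}:U^TU=I_k\}$, with uniform probability measure $\mathrm{vol}$. A set or function on $\mathcal M$ is *invariant* if it depends only on the span of $U$. We write $\mu_U$ for the image of a measure $\mu$ under $x\mapsto U^Tx$. For finite measures, define

$$\mathrm{UOT}(\mu,\nu)=\inf_{\pi\ge0}\int\|x-y\|^2d\pi+\tau\mathbf{KL}(\pi_1\|\mu)+\tau\mathbf{KL}(\pi_2\|\nu),$$

where $\pi_1,\pi_2$ are the marginals of $\pi$. The PRUOT problem is to maximize

$$F_{\mu,\nu}(U):=\mathrm{UOT}(\mu_U,\nu_U),\qquad U\in\mathcal M .$$

For points $x_i,y_j$ with weights $\mathbf r,\mathbf c$, we have $F(U)=\min_\pi f(\pi,U)$, where

$$f(\pi,U)=\mathrm{Tr}(U^TV_\pi U)+\tau\mathbf{KL}(\pi\mathbf 1\|\mathbf r)+\tau\mathbf{KL}(\pi^T\mathbf 1\|\mathbf c),\qquad V_\pi=\sum_{i,j}\pi_{ij}(x_i-y_j)(x_i-y_j)^T .$$

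**Definition 2.1** (Anonymous, n.d.) *A plan $\pi$ is $\epsilon$-approximate at $U$ if $f(\pi,U)\le F(U)+\epsilon$. The pair $(\pi,U)$ is $(\epsilon_1,\epsilon_2)$-stationary if $\pi$ is $\epsilon_2$-approximate and $\|\mathrm{grad}_Uf(\pi,U)\|_F\le\epsilon_1$.*

### 2.2 Basics of UOT

We use two results of Liero et al. (2018, Theorem 4.11 and Section 7.8). First, $\sqrt{\mathrm{UOT}}$ is a metric on finite measures. Second,

$$\mathrm{UOT}(\mu,\nu)=\tau\sup\Big\{\int(1-g_1)\,d\mu+\int(1-g_2)\,d\nu\;:\;g_1(x)g_2(y)\ge e^{-\|x-y\|^2/\tau}\Big\},\tag{1}$$

over bounded Borel functions $g_1,g_2\ge0$. In particular, UOT is subadditive and 1-homogeneous in the pair $(\mu,\nu)$.

Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The diagonal plan $\sqrt{\mu\nu}$ gives $\mathrm{UOT}\le\tau H^2\le\tau\|\mu-\nu\|_1$. For equal masses, UOT is also at most the squared Wasserstein distance $\mathcal W_2^2$. Hence

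$$\big|\sqrt{F_{\mu,\nu}}-\sqrt{F_{\mu',\nu}}\big|\le\min\big\{\mathcal W_2(\mu,\mu'),\ \sqrt{\tau\|\mu-\mu'\|_1}\big\},\tag{2}$$

and likewise for $\nu$. The Wasserstein bound shows that $F_{\mu,\nu}$ is continuous when the supports are compact. By (2), it is always continuous.

## 3 PRUOT with Outliers

In this section we describe how outliers can change the objective. Let $\mu_0,\nu_0$ be probability measures, called the *clean* pair, and put $F_0=F_{\mu_0,\nu_0}$.

**Definition 3.1** *A $\rho$-contamination is a pair $\mu=(1-\rho)\mu_0+\rho\mu'$, $\nu=(1-\rho)\nu_0+\rho\nu'$, where $\mu',\nu'$ are probability measures.*

By (2) and subadditivity, its objective $F$ satisfies

$$|\sqrt F-\sqrt{F_0}|\le\sqrt{8\tau\rho},\qquad F\le(1-\rho)F_0+2\tau\rho .\tag{3}$$

Thus a global maximizer of $F$ is $O(\tau\sqrt\rho)$-optimal for $F_0$, in every dimension. Although the perturbation is small, its shape is unrestricted.

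**Theorem 3.1** *Let $\rho\in(0,1]$, and let $\phi$ be a continuous invariant function on $\mathcal M$ with*

$$(1-\rho)F_0<\phi<(1-\rho)F_0+2\tau\rho .$$

*There is a $\rho$-contamination whose objective equals $\phi$ everywhere. The measures $\mu',\nu'$ consist of countably many atoms and may have unbounded support.*

By (3), the constant $2\tau\rho$ cannot be increased.

## 4 Lower Bounds for Algorithms Solving PRUOT

We consider randomized algorithms that adaptively query points of $\mathcal M$ and output one of them. The two distributions are subject to a common unknown rotation, and the algorithm has no other access to them.

Our main example is the *fragmented hypercube*. Here $\mu_0$ is the law of a uniform point $X\in[-1,1]^d$, and $\nu_0$ is the law of $Y=X+2\sum_{j\le k}\mathrm{sign}(X_j)e_j$. The signal subspace is spanned by $U^*=[e_1,\dots,e_k]$. Positive constants $c,C$ may change between occurrences. They depend only on $k$ and $\tau$, and in Theorem 4.3 also on $p$.

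### 4.1 Exact Queries

An *exact query* at $U$ returns the germ of $F$ at $U$. It therefore gives the value and all derivatives that exist.

**Theorem 4.1** *Let $0<\mathcal W_2(\mu_0,\nu_0)<\infty$ and $\rho\in(0,1]$. There is a $\rho$-contamination, possibly unbounded, with the following property. After a uniformly random rotation, any algorithm making $T$ exact queries outputs a point with clean objective at least $\tau\rho$ with probability at most*

$$T\cdot\mathrm{vol}\{F_0\ge\tau\rho\}\le 2^{k/2}\,T\exp\Big(-\frac{\tau\rho d}{4\,\mathcal W_2^2(\mu_0,\nu_0)}\Big).$$

For the fragmented hypercube the true exponent is larger. Say that $U$ *recovers* the signal if the orthogonal projectors onto its span and onto the rotated signal subspace differ by at most $1/10$ in operator norm. Let $Q(d,\rho)$ be the least number of exact queries that suffices for recovery with probability $2/3$, for every rotation and every $\rho$-contamination.

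**Theorem 4.2** *For the fragmented hypercube with $d\ge C$ and $0\le\rho\le c$,*

$$c\,e^{c\sqrt\rho\,d}\le Q(d,\rho)\le C\,d\log d\;e^{C\sqrt\rho\,d}.$$

*The upper bound uses only function values.*

### 4.2 Finite and Bounded Data

The next example uses a different construction, in which the norms of the outliers have the same order as those of the clean points.

**Theorem 4.3** *Fix an integer $p\ge1$. Let $d\ge C$ and $C\log^4d/d\le\rho\le c$. There is a $\rho$-contamination of the fragmented hypercube, altering only the first $k$ coordinates, with the following property. Draw $n=d^{1+4(k+1)(p+2)}$ independent points from each distribution, and let $\hat F$ be their objective with uniform weights. With probability at least $0.9$:*

*(i) All points have norm at most $\sqrt{2d}$, and $\hat F(U^*)\ge c$.*

*(ii) There is a set $\Omega$ with $\mathrm{vol}(\Omega)\ge1-e^{-c\rho d/\log d}$ such that, for every $U\in\Omega$ and every $d^{-2p-2}$-approximate plan $\pi$ at $U$,*

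$$f(\pi,U)\le d^{-p},\qquad\|\mathrm{grad}_Uf(\pi,U)\|_F\le d^{-p}.$$

*(iii) Suppose queries return the value and gradient at such a plan, with adversarial error at most $d^{-p}$. Then finding $U$ with $\hat F(U)>d^{-p}$, with probability $2/3$ for every rotation of the data, takes at least $\frac23e^{c\rho d/\log d}$ queries.*

**Remark 4.1** *By (ii), RGAS with these tolerances and a uniformly random start is already stationary at its initial point, except with probability $e^{-c\rho d/\log d}$. In contrast, the proof of Theorem 4.2 shows that $O(d\log d)$ values of the clean objective, each with error $d^{-3}$, suffice for recovery.*

## 5 Conclusion

Global maximizers of PRUOT tolerate a small constant fraction of outliers. On the standard benchmark, algorithms that make polynomially many queries to the objective tolerate only a fraction of order $\log^2d/d^2$ of arbitrary outliers. An efficient recovery guarantee with dimension-free tolerance must therefore use more of the data than the objective reveals. Filtering the points, as in the robust estimators of Nietert et al. (2022), is one such use. We do not know whether bounded outliers can force the exponent $\sqrt\rho\,d$.

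## References

Anonymous. Projection robust optimal transport between unbalanced distributions. Manuscript, n.d.

A. Chang, A. McDonald, and K. Taylor. Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776, 2023.

T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 1977.

R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. *Proceedings of the Cambridge Philosophical Society*, 1952.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society*, 1986.

K. Fatras, T. Séjourné, R. Flamary, and N. Courty. Unbalanced minibatch optimal transport; applications to domain adaptation. In *ICML*, 2021.

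M. Huang, S. Ma, and L. Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. In *ICML*, 2021.

M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 2018.

T. Lin, C. Fan, N. Ho, M. Cuturi, and M. I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. In *NeurIPS*, 2020.

S. Nietert, R. Sadhu, Z. Goldfeld, and K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. In *NeurIPS*, 2022.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513, 2019.

F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. In *ICML*, 2019.

A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*, 2016.

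Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NeurIPS*, 2015.

J. Wang, M. Boedihardjo, and Y. Xie. Statistical and computational guarantees of kernel max-sliced Wasserstein distances. arXiv:2405.15441, 2024.

## 6 Missing Proofs

### 6.1 Prescribing the Objective

We first build measures whose projections are concentrated on small sets for some subspaces and nearly unchanged for the others. Dilations of these measures will be the outliers. Write $|\cdot|$ for Lebesgue measure, and $\mathcal D$ for the compactly supported probability densities on $\mathbb R^d$.

**Definition 6.1** *For $b_0,b_1\in\mathbb R^d$ and $W\in\mathbb R^{d\times(k-1)}$, let $D_s(U)=\det(U^T[b_0+sb_1,W])$. The associated slab is $\{U:D_s(U)=0\text{ for some }s\in[0,1]\}$.*

A slab equals $\{D_0D_1\le0\}$, so it is compact and invariant. Its boundary has volume zero, because $D_0D_1$ is analytic on the connected manifold $\mathcal M$.

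**Lemma 6.1** *Fix $\kappa\in(0,1)$. For $m\ge1$ there are a continuous piecewise linear function $\psi_m$ on $[0,1]$, with slopes in $[-\kappa,1]$, and a finite union of closed intervals $T_m\subset[0,1]$, with $|T_m|=\kappa/(1+\kappa)$, such that*

$$|\{\psi_m(t)-st:t\in T_m\}|\le3/m\qquad\text{for all }s\in[0,1].$$

*Moreover, $\|\psi_m\|_\infty\le1/m$, and the uniform law on $T_m$ converges weakly to that on $[0,1]$.*

**Proof:** This is an iterated Venetian blind. Start with the zero function and one active interval $[0,1]$. At stage $j=0,\dots,m-1$, the function has slope $j/m$ on $N_j$ active intervals. Cut them into pieces of length at most $1/(mN_j)$. On the initial fraction

$$\frac{\kappa+j/m}{\kappa+(j+1)/m}$$

of each piece use slope $(j+1)/m$, and on the rest use slope $-\kappa$. This preserves the endpoint values. Only the initial parts remain active. Let $\psi_m$ and $T_m$ be the final function and active set. The fractions telescope to $\kappa/(1+\kappa)$.

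The difference between $\psi_m$ and the stage-$j$ function is 2-Lipschitz and vanishes at the endpoints of the stage-$j$ pieces. It is thus at most $1/(mN_j)$ on them. For $s\in[j/m,(j+1)/m]$, the stage-$j$ function minus $st$ maps its active set onto $N_j$ intervals of total length at most $1/m$. Enlarging each by $1/(mN_j)$ on both sides gives the bound $3/m$. The last claims follow from stage $0$, since $T_m$ occupies the same fraction of each of its pieces. ■

**Lemma 6.2** *Let $S$ be a finite union of slabs, $B\subset\mathcal M\setminus S$ compact, $\gamma\in\mathcal D$ and $\delta>0$. There is $\mu\in\mathcal D$, supported within distance $\delta$ of $\operatorname{supp}\gamma$, with*

$$|U^T\operatorname{supp}\mu|<\delta\quad(U\in S),\qquad\|\mu_U-\gamma_U\|_1<\delta\quad(U\in B).$$

**Proof:** The measure of the projection of the closed $r$-neighborhood of a compact set is upper semicontinuous in $(U,r)$. So the first inequality, once it holds on a slab, persists for a small neighborhood of the support. We can therefore treat the slabs one at a time. Each step is applied to the previous output, with tolerances that sum to less than $\delta$ and keep the support inside all earlier neighborhoods. Assume then that $S$ is one slab.

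Choose $r<\delta/2$ so that translations of length at most $2r$ change $\gamma$ by less than $\delta/3$ in $L^1$. Scaling $b_0,b_1,W$ by a common factor does not change $S$. Hence we may assume that $\|tb_0+t'b_1+Wy\|\le r$ whenever $|t|,|t'|,\|y\|_\infty\le1$. By compactness there is $\kappa\in(0,1)$ with $|D_s(U)|\ge\kappa$ for $U\in B$ and $s\in[-\kappa,1]$.

Let $\sigma^m$ be the image of the uniform law on $T_m\times[0,1]^{k-1}$ under

$$\Phi_m(t,y)=tb_0+\psi_m(t)b_1+Wy .$$

By Lemma 6.1, $\sigma^m$ converges weakly to the image $\sigma^\infty$ of the uniform law on $[0,1]^k$ under $(t,y)\mapsto tb_0+Wy$.

If $U\in S$, its span contains a unit vector $u$ orthogonal to the columns of $W$ and to $b_0+sb_1$ for some $s\in[0,1]$. Then $u^T\Phi_m=(u^Tb_1)(\psi_m(t)-st)$. Consequently

$$|U^T\operatorname{supp}\sigma^m|\le3(2r)^k/m\qquad(U\in S).\tag{4}$$

If $U\in B$, then $U^T\Phi_m$ is injective, because every chord of $\psi_m$ has slope in $[-\kappa,1]$. Its Jacobian is at least $\kappa$ in absolute value. Thus $\sigma^m_U$ has density at most $2/\kappa^2$, independently of $m$. This density is a finite combination of indicators of nondegenerate parallelepipeds. Hence $U\mapsto\sigma^m_U$ belongs to $C(B;L^2(\mathbb R^k))$, and so does $U\mapsto\sigma^\infty_U$.

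The sequence is bounded in this space, and $\sigma^m_U\to\sigma^\infty_U$ weakly in $L^2$ for each $U$. It follows that it converges weakly in $C(B;L^2)$. Indeed, this space embeds isometrically in the continuous functions on the product of $B$ with the weakly compact unit ball of $L^2$, and dominated convergence applies there.

Apply Mazur's lemma to $\{\sigma^{2^j}:j\ge j_0\}$ with $j_0$ large. The bounds (4) are summable along this sequence, and all supports lie in one ball. So for every $\eta>0$ there is a finite convex combination $\sigma$ with

$$|U^T\operatorname{supp}\sigma|<\eta\quad(U\in S),\qquad\|\sigma_U-\sigma^\infty_U\|_1<\eta\quad(U\in B).$$

The family $\{\sigma^\infty_U:U\in B\}$ is compact in $L^1$, so translations act uniformly continuously on it. We can therefore discretize $\gamma$ to a probability measure $\gamma'$ on $N$ points of its support, with $\|(\gamma'*\sigma^\infty)_U-(\gamma*\sigma^\infty)_U\|_1<\delta/3$ on $B$. Now take $\eta=\delta/(3N)$. Let $\mu$ be the convolution of $\gamma'*\sigma$ with the uniform law on a sufficiently small ball, of radius at most $r$. Both inequalities follow. ■

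**Lemma 6.3** *For every invariant Borel set $A\subset\mathcal M$ and $\delta>0$, there is a finite union of slabs $S$ with $\mathrm{vol}(A\triangle S)<\delta$.*

**Proof:** *Step 1: a form of Davies's theorem with small slopes.* Fix a rectangle $[y_0,y_1]\times[z_0,z_1]$ and $L>\max(|y_0|,|y_1|)$. We claim that, for small $\eta$, some finite union of strips $\{z-\lambda y\in I\}$ with $|\lambda|\le2\eta$ differs from the rectangle by area $O(\eta)$ within $\{|y|\le L\}$.

Apply Lemma 6.2 with $d=2$, $k=1$, tolerance $\eta$, and $\gamma$ uniform on $[z_0,z_1]\times[0,\eta]$. Index directions by $(1,y)$. Let $B$ correspond to $y\in[y_0,y_1]$, and let $S$ correspond to $y\in[-L,y_0-\eta]\cup[y_1+\eta,L]$, which is a union of two slabs. Put

$$K_y=\{\beta+\lambda y:(\beta,\lambda)\in\operatorname{supp}\mu\}.$$

For $|y|\le L$, this set lies within $O(\eta)$ of $[z_0,z_1]$. On $S$ it has measure $O(\eta)$. On $B$ it has measure at least $(1-\eta)(z_1-z_0)$. Indeed, under $\gamma$ the variable $\beta+\lambda y$ has density at most $1/(z_1-z_0)$ and lies in $K_y$ with probability at least $1-\eta$.

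Thus the compact set $\{(y,z):|y|\le L,\ z\in K_y\}$ differs from the rectangle by area $O(\eta)$. Thin strips around the lines of a fine net of $\operatorname{supp}\mu$ cover this set. Within $\{|y|\le L\}$, they lie in an arbitrarily small neighborhood of it. The claim follows.

*Step 2: induction on coordinates.* Almost every subspace is the span of $\binom{I_k}{P}$ for a unique $P\in\mathbb R^{(d-k)\times k}$. In this chart, vol is a finite absolutely continuous measure. Let $\mathcal A$ be the class of sets that can be approximated in volume by finite unions of slabs. It is closed under finite unions and limits. Invertible linear maps of $\mathbb R^d$ send slabs to slabs and distort vol by a bounded factor. Hence $\mathcal A$ is also closed under invertible row and column operations on $P$.

For a set $J$ of entries, a *$J$-box* restricts each entry in $J$ to a compact interval. With $W=[e_2,\dots,e_k]$ we have

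$$\det\big([I_k,P^T]\,[e_{k+1}-te_1,W]\big)=P_{11}-t .$$

So all boxes in the single entry $P_{11}$ belong to $\mathcal A$.

Suppose all $J$-boxes belong to $\mathcal A$. Let $y$ be an entry outside $J$ that shares a row or column with an entry $z\in J$. Let $E_\lambda$ be the elementary column or row operation that replaces $z$ by $z-\lambda y$. For a $(J\setminus\{z\})$-box $Z$ and a compact interval $I$,

$$\{z-\lambda y\in I\}\cap E_\lambda^{-1}Z\in\mathcal A .$$

Inside the cube $\{\max_{ij}|P_{ij}|\le L\}$, all sets $E_\lambda^{-1}Z$ with $|\lambda|\le2\eta$ agree with $Z$ outside an $O(\eta)$-neighborhood of $\partial Z$. Take the union over the strips of Step 1. It approximates the intersection of $Z$ with the rectangle to measure $O(\eta)$ in the cube. Letting $\eta\to0$ and then $L\to\infty$ shows that all $(J\cup\{y\})$-boxes belong to $\mathcal A$.

By induction, $\mathcal A$ contains all boxes in all entries, and therefore all Borel sets. ■

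**Lemma 6.4** *Let $\gamma$ be uniform on the unit ball, and let $h:\mathcal M\to[0,1]$ be continuous and invariant. For every $\delta>0$ there is $\mu\in\mathcal D$ with $|H^2(\mu_U,\gamma_U)-2h(U)|<\delta$ for all $U$.*

**Proof:** We average over small rotations to turn approximation in volume into uniform approximation. Put $\theta=1-(1-h)^2$, let $\eta=1/L$ for a large integer $L$, and set $A_l=\{\theta\ge l/L\}$ for $1\le l\le L$. Choose a neighborhood of the identity in $O(d)$, of Haar measure $q>0$, on which $|\theta(G^TU)-\theta(U)|\le\eta$ for all $U$. For $G$ uniform in this neighborhood, $G^TU$ has density at most $1/q$ with respect to vol.

Lemma 6.3 gives finite unions of slabs $S_l$ with $\mathrm{vol}(S_l\triangle A_l)<q\eta/2$. Their boundaries are null. So there are continuous functions $\chi_l,\chi_l':\mathcal M\to[0,1]$, supported in $S_l$ and in a compact set $B_l$ disjoint from $S_l$ respectively, which are within $q\eta$ of $\mathbf 1_{A_l}$ and $1-\mathbf 1_{A_l}$ in $L^1(\mathrm{vol})$. For every $U$,

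$$\mathbb E\frac1L\sum_l\chi_l(G^TU)\ge\theta(U)-3\eta,\qquad\mathbb E\frac1L\sum_l\chi'_l(G^TU)\ge1-\theta(U)-3\eta .$$

The integrands are equicontinuous in $G$. We may thus replace $\mathbb E$ by the average over a finite list $G_1,\dots,G_N$, at an additional cost $\eta$.

Apply Lemma 6.2 to $(S_l,B_l,\gamma)$ with tolerance $\eta'\le\eta$, obtaining $\mu^l$. Let $\mu$ be the average of the $LN$ measures $(G_i)_\#\mu^l$. The density $\gamma_*=\gamma_U$ is bounded and independent of $U$. Choose $\eta'$ so that $LN\eta'\|\gamma_*\|_\infty\le\eta$.

Fix $U$. At least a fraction $\theta(U)-4\eta$ of the pairs $(l,i)$ have $G_i^TU\in S_l$. At least a fraction $1-\theta(U)-4\eta$ have $G_i^TU\in B_l$. Hence

$$\mu_U=(1-\theta(U))\gamma_*+\zeta+e,$$

where $\|e\|_1\le13\eta$, and $\zeta\ge0$ has mass at most 1 and is carried by a set of $\gamma_*$-measure at most $\eta$. By Cauchy–Schwarz,

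$$\Big|\int\sqrt{\mu_U\gamma_*}-\sqrt{1-\theta(U)}\Big|\le\int\sqrt{\zeta\gamma_*}+\int\sqrt{|e|\gamma_*}\le5\sqrt\eta .$$

Since $H^2(\mu_U,\gamma_*)=2-2\int\sqrt{\mu_U\gamma_*}$ and $\sqrt{1-\theta}=1-h$, the lemma follows. ■

**Lemma 6.5** *Let $\bar\mu,\bar\nu$ be finite measures, $w,\delta>0$, and $h$ as in Lemma 6.4. There are finitely supported probability measures $\mu',\nu'$ with*

$$\|F_{\bar\mu+w\mu',\,\bar\nu+w\nu'}-F_{\bar\mu,\bar\nu}-2\tau wh\|_\infty<\delta .$$

**Proof:** By (2), we may assume that $\bar\mu,\bar\nu$ have compact support, and it suffices to find compactly supported $\mu',\nu'$. Take $\mu,\gamma$ from Lemma 6.4 with a small tolerance. Let $\mu^R,\gamma^R$ be their dilations by $R$.

Dilation multiplies the transport cost by $R^2$. So $F_{\mu^R,\gamma^R}(U)$ is nondecreasing in $R$, and it is at most $\tau H^2(\mu_U,\gamma_U)$. To identify its limit, approximate $\sqrt{\gamma_U/\mu_U}$ by a uniformly continuous function $g$, bounded above and away from zero, so that

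$$\int(1-g)\,d\mu_U+\int(1-1/g)\,d\gamma_U$$

is close to $H^2(\mu_U,\gamma_U)$. For each $\eta>0$ and all large $R$, the pair $(g,(1+\eta)/g)$ is feasible in (1) with cost $R^2\|x-y\|^2$. Thus the limit is $\tau H^2(\mu_U,\gamma_U)$. This is continuous in $U$, because rotations act continuously on $L^1(\mathbb R^d)$. By Dini's theorem the convergence is uniform.

It remains to show that, uniformly as $R\to\infty$,

$$F_{\bar\mu+w\mu^R,\,\bar\nu+w\gamma^R}=F_{\bar\mu,\bar\nu}+wF_{\mu^R,\gamma^R}+o(1).$$

Subadditivity gives the upper bound. For the lower bound, delete the parts of $\mu^R_U,\gamma^R_U$ in the ball of radius $\sqrt R$. By absolute continuity their masses are $o(1)$, uniformly in $U$. So this changes the UOT values by $o(1)$.

The remaining parts are at distance at least $D=\sqrt R-O(1)$ from the supports of $\bar\mu_U,\bar\nu_U$. Put $\vartheta=e^{-D^2/(2\tau)}$. Take feasible pairs in (1) for the two separate problems. Use each on its own region after adding $\vartheta$, and use the value $1/\vartheta$ elsewhere. The resulting pair is feasible, since all products across the two regions are at least $\vartheta^2=e^{-D^2/\tau}$. The dual objective loses only $O(\vartheta)$. ■

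**Proof of Theorem 3.1:** We construct increasing sequences of measures $\mu^j,\nu^j$ of mass $1-\rho_j$, whose objectives $F^j$ satisfy

$$F^j<\phi<F^j+2\tau\rho_j .\tag{5}$$

Start with $(1-\rho)\mu_0$, $(1-\rho)\nu_0$ and $\rho_0=\rho$. Given (5), let $g=(\phi-F^j)/(2\tau)$. By compactness there is $\rho_{j+1}\in(0,\rho_j/2]$ with $\rho_{j+1}\le g\le\rho_j-\rho_{j+1}$. Apply Lemma 6.5 with

$$w=\rho_j-\rho_{j+1},\qquad h=(g-\rho_{j+1}/2)/w,\qquad\delta=\tau\rho_{j+1}.$$

The new objective is at distance less than $\tau\rho_{j+1}$ from $\phi-\tau\rho_{j+1}$. This is (5) for $j+1$.

The measures converge in total variation to a $\rho$-contamination. By (2) and (5), its objective is $\phi$. ■

### 6.2 Exact Queries

**Proof of Theorem 4.1:** Apply Theorem 3.1 with

$$\phi=\max\{(1-\rho)F_0,\ \tau\rho\}+\tau\rho/2 .$$

The resulting objective is constant on the open set $\Omega=\{F_0<\tau\rho\}$.

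Fix the algorithm's random seed. Let $U_1,\dots,U_T$ be its queries when every answer is the germ of that constant. These points do not depend on the rotation. With probability at least $1-T\,\mathrm{vol}(\Omega^c)$, all of them lie in the rotated set $\Omega$. In that event they are the actual queries, and the output lies in that set. This proves the first bound.

For the second, let $V$ be the second moment matrix of the displacement under an optimal coupling. Then $F_0(U)\le\mathrm{Tr}(U^TVU)$ and $\mathrm{Tr}\,V=\mathcal W_2^2$. For uniform $U$, Jensen's inequality over the eigenvectors of $V$ gives

$$\mathbb E\,e^{dF_0(U)/(4\mathcal W_2^2)}\le\mathbb E\,e^{d\|U^Te_1\|^2/4}\le\mathbb E\,e^{\chi_k^2/4}=2^{k/2}.$$

The middle step is again Jensen's inequality, since $\|U^Te_1\|^2$ times an independent $\chi^2_d$ variable has law $\chi^2_k$. Markov's inequality completes the proof. ■

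From now on the clean pair is the fragmented hypercube and $d\ge C$. Define the *overlap* $a(U)=\|U^{*T}U\|_F$. Call $U$ *spread* if

$$\sum_{j>k}\min\{(U\xi)_j^2,\,1/d\}\ge1/4\qquad\text{for every unit vector }\xi\in\mathbb R^k .$$

The square root of this sum is 1-Lipschitz in $U\xi$. For fixed $\xi$ and uniform $U$, it tends in probability to $(\mathbb E\min\{Z^2,1\})^{1/2}>0.7$, where $Z$ is standard normal. Concentration on the sphere and a $0.1$-net of vectors $\xi$ give the first bound below. The second is a union bound over the $k^2$ entries of $U^{*T}U$:

$$\mathrm{vol}\{U\text{ is not spread}\}\le Ce^{-cd},\qquad\mathrm{vol}\{a(U)\ge t\}\le Ce^{-ct^2d}.\tag{6}$$

**Lemma 6.6** *For all $U$ we have $F_0(U)\ge c\,a(U)^4$. For spread $U$ we have $F_0(U)\le C\,a(U)^2\big(a(U)^2+1/d\big)$.*

**Proof:** *Lower bound.* Choose a column $u$ of $U$ and an index $j\le k$ with $|u_j|\ge a(U)/k$. With $\operatorname{sinc}t=\sin t/t$,

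$$\mathbb E\cos(u^TX/2)=\prod_l\operatorname{sinc}(u_l/2)\ge23/24 .$$

Replacing $X$ by $Y$ multiplies each factor with $l\le k$ by $\cos(5u_l/4)/\cos(u_l/4)$. This ratio is positive and at most $\cos u_l\le1-u_l^2/3$. Thus there is a 1-Lipschitz function $\ell:\mathbb R^k\to[-1,1]$ with

$$\Delta:=\mathbb E\,\ell(U^TX)-\mathbb E\,\ell(U^TY)\ge a(U)^2/(4k^2).$$

For $s\in[0,1]$, the pair $g_1=e^{-s\ell/\tau}$, $g_2=e^{(s\ell+s^2)/\tau}$ is feasible in (1). It gives $F_0(U)\ge s\Delta-Cs^2$. Optimizing over $s$ proves the claim.

*Upper bound.* Let $N$ be the projection of the last $d-k$ coordinates of $X$. We first show that, for $z\in\mathbb R^k$,

$$H^2(N+z,\,N-z)\le C(\|z\|^2+1/d),\tag{7}$$

where variables stand for their laws.

The uniform density on $[-1,1]$ is the equal mixture of the densities $\cos^2(\pi x/2)$ and $\sin^2(\pi x/2)$. Let $J$ be the random set of indices $j>k$ that use the first component, and let $U_J$ be the corresponding rows of $U$. For a fixed unit vector $\xi$, spreadness and Hoeffding's inequality give $\|U_J\xi\|\ge1/4$, except with probability $e^{-cd}$. By a $1/8$-net, all singular values of $U_J$ are at least $1/8$, except with probability $Ce^{-cd}$.

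Condition on such a set $J$ and on the coordinates outside it. We can write $2z=U_J^Tv$ with $\|v\|\le16\|z\|$. The square root of the density of $X_J$ is $\Psi=\prod_{j\in J}\cos(\pi x_j/2)$, extended by zero. Since $H^2$ does not increase under maps, the conditional value of $H^2$ is at most

$$\|\Psi(\cdot-v)-\Psi\|_2^2\le\|\partial_v\Psi\|_2^2=\pi^2\|v\|^2/4 .$$

Joint convexity of $H^2$ and the bound $H^2\le2$ give (7).

Let $s$ be an independent uniform sign. The laws of $N+tsz$, for $0\le t\le1$, solve the continuity equation with velocity $z\,\mathbb E[s\mid N+tsz]$. If $p_\pm$ are the densities of $N\pm tz$, then

$$\mathbb E\big[\mathbb E[s\mid N+tsz]^2\big]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H^2(p_+,p_-).$$

By the Benamou–Brenier formula, $\mathcal W_2^2$ is at most the kinetic energy of this curve. Hence

$$\mathcal W_2^2(N,N+sz)\le C\|z\|^2(\|z\|^2+1/d).$$

The first $k$ coordinates of $X$ and of $Y$ are symmetric and independent of $N$. So both projected laws are mixtures of laws of $N+sz$ with $\|z\|\le3\sqrt k\,a(U)$. Convexity, the triangle inequality and $\mathrm{UOT}\le\mathcal W_2^2$ finish the proof. ■

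**Proof of Theorem 4.2:** *Lower bound.* Put $a^2=c_1\sqrt\rho$ for a small constant $c_1$. If $a^2d\le1$, the claim follows from $Q\ge1$. Otherwise, Lemma 6.6 gives $F_0(U)\le Ca^4<\tau\rho$ whenever $U$ is spread and $a(U)\le a$. By (6),

$$\mathrm{vol}\{F_0\ge\tau\rho\}\le Ce^{-c\sqrt\rho\,d}.$$

A point that recovers the signal has overlap at least $1/2$. Its clean objective is therefore at least a positive constant, which exceeds $\tau\rho$ for small $\rho$. Now apply Theorem 4.1.

*Upper bound.* We describe an algorithm and analyze it in the coordinates of the clean pair. Put $a^2=\max\{\sqrt\rho,16k^2/d\}$. By (3),

$$|\sqrt F-\sqrt{F_0}|\le\sqrt{8\tau}\,a^2,$$

and this is the only property of the answers that we use. Call $U$ a *hit* if $\sqrt{F(U)}>\Lambda a^2$. By Lemma 6.6, we can choose constants $\Lambda$ and $K$ so that every spread hit has overlap at least $a$, and every point of overlap at least $Ka$ is a hit.

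Fix an $(a/2)$-net $\mathcal N$ of $\mathcal M$ in Frobenius norm, with $\log|\mathcal N|\le Cd\log d$. Query $T$ independent uniform points. Then query and output any $V\in\mathcal N$ that satisfies $\|V^TU\|_F\ge a/2$ for all observed hits $U$. If all $T$ points are spread, the net point nearest to $U^*$ qualifies.

Suppose $V\in\mathcal N$ does not recover the signal. Then some unit vector $v$ in the signal subspace has a component $\lambda w$ orthogonal to the span of $V$, with $\|w\|=1$ and $\lambda>1/10$. Put $b=10(K+1)a$, which is at most $1/4$ under our assumptions. If

$$\|U^Tw\|\ge b\qquad\text{and}\qquad\|V^TU\|_F<a/2,\tag{8}$$

then $a(U)\ge\|U^Tv\|\ge Ka$. So $U$ is a hit that disqualifies $V$.

For a uniform unit vector $u$ we have $\mathbb P(u_1^2+u_2^2\ge2b^2)=(1-2b^2)^{(d-2)/2}$. Hence the first event in (8) has probability at least $\frac12e^{-Cb^2d}$. Conditionally on $U^Tw$, the law of $U$ is invariant under rotations of $w^\perp$. Thus

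$$\mathbb E\big[\|V^TU\|_F^2\,\big|\,U^Tw\big]\le k^2/(d-1).$$

By Markov's inequality, the second event in (8) has conditional probability at least $1/2$. So each query disqualifies $V$ with probability at least $ce^{-C\sqrt\rho\,d}$.

By a union bound, $T=\lceil Cd\log d\,e^{C\sqrt\rho\,d}\rceil$ queries disqualify every such $V$ with probability at least $0.9$. For small $\rho$ and large $d$, (6) shows that all $T$ points are spread with probability at least $0.9$. This proves the upper bound. ■

### 6.3 Finite and Bounded Data

**Proof of Theorem 4.3:** The outliers will cancel the low frequencies of the signal. In most projections, the other $d-k$ coordinates suppress the high frequencies.

*The outliers.* Let $\alpha_X,\alpha_Y$ be the laws of the first $k$ coordinates of $X,Y$, and let $\sigma=\alpha_X-\alpha_Y$. This signed measure is supported in $[-3,3]^k$ and has zero mass and zero first moments.

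Fix a real function $K$ on $\mathbb R^k$ whose Fourier transform equals 1 on the unit ball, and whose derivatives of order at most two are $O(e^{-c\sqrt{\|x\|}})$. The inverse transform of an even, compactly supported cutoff of Gevrey class 2 has these properties. Put $\omega=c_2\sqrt\rho$ and $\zeta=\sigma*\big(\omega^kK(\omega\,\cdot)\big)$. Taylor's formula gives

$$|\zeta(x)|\le C\omega^{k+2}e^{-c\sqrt{\omega\|x\|}} .\tag{9}$$

The positive and negative parts $\zeta_\pm$ have the same mass $w\le C\omega^2$. We have $w\le\rho$ if $c_2$ is small. Replace the laws of the first $k$ coordinates by

$$\alpha_X'=\frac{\alpha_X+\zeta_-}{1+w},\qquad\alpha_Y'=\frac{\alpha_Y+\zeta_+}{1+w},$$

and keep the other coordinates independent and uniform. This defines a $\rho$-contamination $(\mu,\nu)$. By (9), all $\mu_U,\nu_U$ have second moment at most $C$. The Fourier transform of $\alpha_X'-\alpha_Y'=(\sigma-\zeta)/(1+w)$ vanishes on the ball of radius $\omega$.

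*Most projections nearly agree.* Let $\eta=d^{-p-2}$ and $L=C_1\log d\le d$. Let $\Omega$ be the set of spread $U$ with $a(U)\le\omega/\sqrt L$. By (6) and the lower bound on $\rho$, we have $\mathrm{vol}(\Omega^c)\le e^{-c\rho d/\log d}$.

The characteristic functions of $\mu_U$ and $\nu_U$ differ at $t\in\mathbb R^k$ by

$$\widehat{(\alpha_X'-\alpha_Y')}(U^{*T}Ut)\prod_{j>k}\operatorname{sinc}\big((Ut)_j\big).$$

Fix $U\in\Omega$. If $\|t\|\le\sqrt L$, the first factor is zero. Otherwise, spreadness gives $\sum_{j>k}\min\{(Ut)_j^2,1\}\ge L/4$. Since $|\operatorname{sinc}s|\le e^{-c\min\{s^2,1\}}$, the difference is at most $2e^{-cL}$ for every $t$.

Convolve both projections with $\mathcal N(0,\eta^2I_k)$. This moves each by $O(\eta)$ in $\mathcal W_2$. By Fourier inversion, the smoothed densities differ pointwise by at most $Ce^{-cL}\eta^{-k}$. Their masses outside the ball of radius $1/\eta$ are $O(\eta^2)$. Therefore, for $C_1$ large,

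$$F_{\mu,\nu}(U)\le C(\eta^2+e^{-cL}\eta^{-2k})\le C\eta^2\qquad(U\in\Omega).\tag{10}$$

*Sampling.* The sets $\{x:U^Tx\in Z\}$, where $Z$ is a box, are intersections of $2k$ halfspaces. They form a class of VC dimension $O(d)$. By the VC inequality, with probability at least $0.95$ both empirical measures $\hat\mu,\hat\nu$ have error at most $C\sqrt{d/n}$ on all these sets.

Partition $[-1/\eta,1/\eta]^k$ into $O(\eta^{-2k})$ cubes of side $\eta$. For the true and empirical projections, delete the mass outside this region and move the rest to the centers of the cubes. Comparing the results in total variation gives

$$\mathrm{UOT}(\hat\mu_U,\mu_U)\le C\big(\eta^2+\eta^{-2k}\sqrt{d/n}\big)\le C\eta^2$$

for all $U$, by the choice of $n$. The same holds for $\nu$. Hence

$$\big|\sqrt{\hat F}-\sqrt{F_{\mu,\nu}}\big|\le C\eta\quad\text{on }\mathcal M.\tag{11}$$

Together with (3) and Lemma 6.6, this gives $\hat F(U^*)\ge c$.

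By (9), the probability that the first $k$ coordinates of some sample have norm above $\sqrt d$ is at most $Cn\,e^{-c(\rho d)^{1/4}}$. This is at most $0.05$ when $\rho d\ge C\log^4d$. We have proved (i).

*Stationarity.* Let $U\in\Omega$, and let $\pi$ be $d^{-2p-2}$-approximate. By (10) and (11), $f(\pi,U)\le2d^{-2p-2}\le d^{-p}$. The mass $M$ of $\pi$ satisfies $\tau(M\log M-M+1)\le f(\pi,U)$, so $M\le2$. All squared distances between data points are at most $8d$, so $\|V_\pi\|_{\mathrm{op}}\le16d$. It follows that

$$\|\mathrm{grad}_Uf(\pi,U)\|_F^2\le4\|V_\pi U\|_F^2\le4\|V_\pi\|_{\mathrm{op}}\mathrm{Tr}(U^TV_\pi U)\le128\,d^{-2p-1}\le d^{-2p}.$$

This proves (ii).

By (ii), the oracle may report value zero and gradient zero throughout $\Omega$, and $\hat F\le d^{-p}$ there. The random rotation argument in the proof of Theorem 4.1 bounds the success probability of $T$ queries by $T\,\mathrm{vol}(\Omega^c)$. This proves (iii). ■
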